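\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Doc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{How Many Scores Is an Embedding Worth?\\ The Sample Complexity of Distillation for Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large dense retrievers are distilled either from their relevance scores or from their embeddings. Recovering a $k$-dimensional query embedding takes $k$ scores, which suggests that score-based distillation needs $k$ scores per query to keep up. We show that it needs far fewer. For any document index in the unit ball and any class of $M$ students, an average of $O(1+k\eps)$ scores per query suffices to come within $\eps$ of the best student's full-corpus retrieval quality after $O(\eps^{-2}\log M)$ queries. This is the minimax rate with access to the embeddings. We determine the sample complexity for every score budget up to universal constants. Our method shows the teacher candidate lists that are mined from the current students and have random length, and we prove that both features are necessary. At high accuracy, an embedding is worth $\Theta(k)$ scores on static lists, $\Theta(\sqrt k)$ scores on mined lists of fixed length, and $\Theta(1)$ scores on mined lists of random length.
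\end{abstract}

\section{Introduction}

Neural information retrieval (IR) relies heavily on \emph{dual-encoder} (DE) models, which score a query and a document by the inner product of their embeddings \citep{karpukhin}. Documents are indexed offline, while the query encoder runs on every request. It is therefore common to replace a large encoder by a small one through \emph{knowledge distillation} \citep{hinton}.

The usual supervision consists of the teacher's scores on a short list of documents for each training query. \citet{kim} proposed that the student inherit the teacher's document index and also match the teacher's query embeddings. On Natural Questions, the second step raises the recall@5 of their smallest student from 56.3 to 61.2. They motivate the method by an upper bound on the teacher-student gap in terms of embedding misalignment. An upper bound for one method, however, cannot tell us whether scores are a weaker signal or have only been collected poorly. This leads to the following question:
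\begin{center}
\emph{How many teacher scores per query are needed\\ to learn as quickly as one can from the teacher's embeddings?}
\end{center}

We answer this question in the minimax sense. The corpus may have any size and geometry, no student is assumed to fit the teacher, and quality is measured on what the student retrieves from the entire corpus. The answer turns out to depend on how the candidate lists are formed. Our contributions are as follows, where $k$ is the embedding dimension and $\eps$ is the target accuracy.
\begin{itemize}
\item We determine the sample complexity of score-based distillation for every average list length $L$. Already $L=O(1+k\eps)$ matches distillation from embeddings (Thm.~\ref{thm:main}).
\item We show that occasional long lists are essential. If no list may exceed length $\rho$, then at high accuracy scores match embeddings exactly when $L\rho\gtrsim k$ (Thm.~\ref{thm:cap}). Lists that ignore the teacher's earlier answers need $L\gtrsim k$ (Thm.~\ref{thm:static}).
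\item We construct an unbiased estimator of the teacher's scores on \emph{all} documents whose expected cost and average variance are both bounded by universal constants (Sec.~\ref{sec:method}).
\item We extend the comparison to individual student classes, and to learners that have no access to the teacher's index (Sec.~\ref{sec:ext}).
\end{itemize}

The closest prior results concern bandit classification \citep{erez24,erez26}. In our terms, they show that one score per query asymptotically suffices when the document embeddings are \emph{orthonormal}, so that the corpus has at most $k$ documents. We prove that this fails for a general index, by a factor of nearly $k$, and that it becomes true again if one score per query is required only on average.

\section{Background}\label{sec:bg}

Let $\Ball$ be the Euclidean unit ball of $\R^k$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants. For a distribution $p$ on documents, write $\|f\|_p^2=\sum_d p(d)f(d)^2$.

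\subsection{Dual-encoder teachers and retrieval quality}

\noindent\textbf{Teacher.} The corpus $\Doc$ has $N$ documents, and the teacher's \emph{index} is a map $G:\Doc\to\Ball$. An example consists of a query $q$, from a countable set, and its teacher embedding $F\in\Ball$. The pair $(q,F)$ is drawn from an arbitrary unknown distribution $P$. The teacher's score for document $d$ is $y(d)=\ip{F}{G(d)}$. For convenience we allow $F$ to be random given $q$. The results of Sec.~\ref{sec:theory} are unchanged if $F$ must be a function of $q$ (Appendix~\ref{app:det}).

\smallskip\noindent\textbf{Student.} A student is a map $\pi$ from queries to distributions on $\Doc$. A top-1 retriever puts all mass on its first result, and a ranked list is represented by its normalized position weights. Given a \emph{gain} function $\varphi:[-1,1]\to[-1,1]$, the quality of $\pi$ is
\[
U(\pi)=\E\sum\nolimits_{d\in\Doc}\pi(d\mid q)\,\varphi(y(d)).
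\]
This is discounted cumulative gain with the teacher as the judge. The teacher-student gap is the teacher's own value of $U$ minus $U(\pi)$. We are given a class $\Pi$ of at most $M$ students. For example, query encoders with $b$ bits of parameters that search the inherited index form a class with $M\le2^b$. The \emph{excess gap} of a learned student $\hat\pi$ is $\max_{\pi\in\Pi}U(\pi)-\E\,U(\hat\pi)$.

\subsection{Supervision by embeddings and by scores}

The learner knows $G$, $\Pi$ and $\varphi$. In each of $n$ rounds a fresh example $(q_t,F_t)$ is drawn and $q_t$ is revealed. An \emph{embedding learner} also sees $F_t$. A \emph{score learner} instead submits a possibly empty list $S_t\subseteq\Doc$ and sees the exact scores of its members. For $1\le L\le\rho\le k$ with $\rho$ an integer, we call it an $(L,\rho)$-learner if, under every $P$,
\[
\E\sum\nolimits_{t\le n}|S_t|\le nL\qquad\text{and}\qquad |S_t|\le\rho\ \text{ for all }t.
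\]
The case $\rho=L$ corresponds to lists of fixed length. The case $\rho=k$ is no restriction, since the scores of a basis determine all others. A score learner is \emph{static} if its lists do not depend on earlier scores. They may still depend on the queries seen so far, on $G$ and on $\Pi$.

Take the linear gain $\varphi(s)=s$. Let $n(L,\rho)$ be the least $n$ such that, for every corpus, index and class of at most $M$ students, some $(L,\rho)$-learner has excess gap at most $\eps$ under every $P$. Define $n_{\rm emb}$ in the same way for embedding learners, and $n_{\rm static}(L)$ for static $(L,k)$-learners. Our lower bounds allow any output $\hat\pi$, and our algorithms output a member of $\Pi$.

\section{Scores versus embeddings: The exchange rate}\label{sec:theory}

In this section $k\ge2$, $0<\eps\le1/200$ and $M\ge k^8$. The last condition is used only for the lower bounds. It asks that a student have at least $8\log_2k$ bits of parameters. Proofs are given in Appendix~\ref{app:theory}.

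\begin{theorem}[Sample complexity of distillation]\label{thm:main}
For every $1\le L\le k$,
\[
n_{\rm emb}\asymp\frac{\log M}{\eps^2},\qquad
n(L,k)\asymp\Big(\frac1{\eps^2}+\frac{k}{L\,\eps\log(e+k\eps)}\Big)\log M .
\]
The upper bounds hold for every $1$-Lipschitz gain. For a $\Lambda$-Lipschitz gain, an $(L,k)$-learner needs at most $C\big((1+\Lambda^2/L)/\eps^2+k/(L\eps)\big)\log M$ queries.
\end{theorem}

Thus, for $\eps\le1/k$, one score per query on average is as good as the whole embedding, up to a constant factor. The corpus size does not appear. The last statement also covers binary relevance. If the teacher separates relevant from irrelevant documents by a margin $\gamma$ around a known threshold, then a ramp gain with $\Lambda=1/\gamma$ makes $U$ the precision of the student's results.

Training sets normally give every query a list of the same length. Our next result shows that this convention has a polynomial cost.

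\begin{theorem}[Lists of bounded length]\label{thm:cap}
For every $1\le L\le\rho\le k$,
\[
\frac1{\eps^2}+\frac{k}{L(\rho+\log^2k)\,\eps^2}+\frac{k}{L\eps\log(e+k\eps)}
\;\lesssim\;\frac{n(L,\rho)}{\log M}\;\lesssim\;
\frac1{\eps^2}+\frac{k}{L\rho\,\eps^2}+\frac{k}{L\eps}.
\]
In particular, if $\log^2k\le\rho\le1/\eps$, then $n(L,\rho)\asymp\big(1+\frac{k}{L\rho}\big)\,n_{\rm emb}$.
\end{theorem}

For lists of fixed length in this range, the overhead is $1+k/L^2$. Doubling the lists divides the number of queries by about four, until $L$ reaches $\sqrt k$. In the hard instance, the useful part of each score is masked by a component shared among all documents. A long list can identify and remove this component, and a short list cannot.

Finally, all of these savings depend on adapting the lists during training.

\begin{theorem}[Static lists]\label{thm:static}
For every $1\le L\le k$, we have $n_{\rm static}(L)\asymp(k/L)\,n_{\rm emb}$.
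\end{theorem}

Table~\ref{tab:rate} summarizes the three results. Embeddings have a real advantage over single-stage score distillation, which supports the proposal of \citet{kim}. At high accuracy, better lists remove that advantage.

\begin{table}[h]
\centering
\caption{Average number of scores per query that is necessary and sufficient to learn from $O(n_{\rm emb})$ queries, for $\eps\le1/k$.}
\label{tab:rate}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Candidate lists} & \textbf{Scores per query} & \textbf{Result}\\
\midrule
Static & $\Theta(k)$ & Thm.~\ref{thm:static}\\
Adaptive, fixed length & $\Theta(\sqrt k)$ & Thm.~\ref{thm:cap}\\
Adaptive, random length & $\Theta(1)$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Distillation with lists of random length}\label{sec:method}

Fix a query, let $g=\varphi\circ y$, and let $\lambda$ be the distribution of the documents that the current students retrieve for it. Our method estimates $g$ without bias on the whole corpus, but keeps the variance small only on average under $\lambda$. We assume in this section that $G$ spans $\R^k$. Proofs are given in Appendix~\ref{app:method}.

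\subsection{Approximating the scores level by level}\label{sec:levels}

By the theorem of \citet{kw}, there is a distribution $p_0$ on $\Doc$ with $G(d)^\top(\E_{p_0}GG^\top)^{-1}G(d)\le k$ for all $d$. Put $p=(\lambda+p_0)/2$ and $\Sigma=\E_pGG^\top$. Then
\begin{equation}\label{eq:design}
\lambda\le2p,\qquad \tr\Sigma\le1,\qquad G(d)^\top\Sigma^{-1}G(d)\le2k\quad\text{for all }d.
\end{equation}
Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$. The functions $\psi_i(d)=\ip{v_i}{G(d)}/\sqrt{\sigma_i}$ are orthonormal in $L^2(p)$, and $y=\sum_i\sqrt{\sigma_i}\ip{F}{v_i}\psi_i$.

Let $J$ be the largest integer $j\ge0$ with $16\cdot2^j\le\rho$, or $J=-1$ if there is none. Set $y_{-1}=0$. For $0\le j\le J$, let $\Psi_j(d,d')=\sum_{i\le2^j}\psi_i(d)\psi_i(d')$. Level $j$ draws $4\cdot2^j$ fresh documents $d_s$ independently from the distribution $2^{-j}p(d)\Psi_j(d,d)$, and sets
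\begin{equation}\label{eq:level}
y_j=y_{j-1}+\frac14\sum_s\frac{\Psi_j(\cdot,d_s)}{\Psi_j(d_s,d_s)}\big(y(d_s)-y_{j-1}(d_s)\big).
\end{equation}
This is the multilevel approximation of \citet{krieg}, which refines that of \citet{ww}. For $-1\le j\le J$, define $g_j$ by clipping $y_j$ to $[-1,1]$ and applying $\varphi$.

A last level $J+1$ removes the bias. It has two variants.

\smallskip\noindent\textbf{(a) Exact last level, for $\rho=k$.} Request the scores of $k$ documents that form a basis, and set $g_{J+1}=g$. The scores needed at the lower levels are then computed from these.

\smallskip\noindent\textbf{(b) Sampled last level, for the linear gain.} Let $m=\lceil\rho/4\rceil$, and draw $d_1,\dots,d_{m-1}$ and $d_1',\dots,d_m'$ independently from $p$. Run the Kaczmarz iteration $H_0=0$, $H_s=H_{s-1}+\big(y(d_s)-\ip{H_{s-1}}{G(d_s)}\big)G(d_s)$. Choose $H$ uniformly from $H_0,\dots,H_{m-1}$, and set
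\begin{equation}\label{eq:top}
g_{J+1}(d)=\ip{H}{G(d)}+\frac1m\sum_{s\le m}G(d)^\top\Sigma^{-1}G(d_s')\big(y(d_s')-\ip{H}{G(d_s')}\big).
\end{equation}

\subsection{Choosing the length of the list}\label{sec:length}

We stop at a random level and reweight, following \citet{mcleish} and \citet{rhee}. The crux is the choice of stopping probabilities. For $l\ge0$ let $I_l=\{i\in[k]:2^{l-1}<i\le2^l\}$ and $a_l=\max_{i\in I_l}\sigma_i$, with $a_l=0$ if $I_l$ is empty. For $0\le j\le J+1$ define
\begin{equation}\label{eq:weights}
\omega_j=\frac1\rho+\sum_{l\ge0}a_l\,\kappa(j-l),\qquad
w_j=\min\Big\{1,\frac{L\omega_j}{512}\Big\},\qquad
\kappa(t)=\begin{cases}3^{-t},&t\ge0,\\(3/2)^{-t},&t<0.\end{cases}
\end{equation}
The sequence $w_j$ is nonincreasing. Draw $u$ uniformly from $[0,1]$, let $B_j=\one[u\le w_j]/w_j$, and run only the levels with $B_j\ne0$. The estimate is
\begin{equation}\label{eq:est}
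\hat g=g_{-1}+\sum_{j=0}^{J+1}B_j\,(g_j-g_{j-1}).
\end{equation}
No sampling distribution depends on $F$, so the required documents can be submitted as one list $S$.

\begin{theorem}[Unbiased scores for the whole corpus]\label{thm:est}
The list satisfies $|S|\le\rho$ and $\E|S|\le L$. For every $F\in\Ball$, the error $\xi=\hat g-g$ has mean zero at every document. Moreover:
\begin{enumerate}
\item[(a)] With the exact last level and a $\Lambda$-Lipschitz gain, $\E\|\xi\|_\lambda^2\le C\Lambda^2/L$ and $\max_d|\xi(d)|\le Ck/L$.
\item[(b)] With the sampled last level, $\sum_d\lambda(d)\,\E e^{\eta\xi(d)}\le1+C\eta^2k/(L\rho)$ for all $0<\eta\le cL/k$.
\end{enumerate}
\end{theorem}

The variance in (a) does not depend on $k$, even logarithmically. Taking the worst-case error at each level separately could lose a factor $\log k$. We avoid this loss because the eigenvalues $\sigma_i$ sum to at most one, which controls the cost, and the squared coordinates of $F$ also sum to at most one, which controls the variance.

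\subsection{Training the student}\label{sec:train}

We combine the estimator with exponential weights \citep{auer}. Let $\mu_1$ be uniform on $\Pi$ and fix $\eta\in(0,1]$. In round $t$:
\begin{enumerate}
\item Mine the distribution $\lambda_t=\sum_\pi\mu_t(\pi)\,\pi(\cdot\mid q_t)$.
\item Form $\hat g_t$ by Eq.~\eqref{eq:est} with $\lambda=\lambda_t$.
\item Update $\mu_{t+1}(\pi)\propto\mu_t(\pi)\exp\big(\eta\sum_d\pi(d\mid q_t)\hat g_t(d)\big)$.
\end{enumerate}
At the end, choose $t\in[n]$ uniformly and output $\hat\pi\sim\mu_t$.

\begin{proposition}\label{prop:hedge}
Suppose that the error $\xi_t$ of $\hat g_t$ has mean zero given the past and $(q_t,F_t)$, and that $\E\sum_d\lambda_t(d)e^{\eta\xi_t(d)}\le1+\eta^2v$ for all $t$. Then the excess gap is at most $\frac{\log M}{\eta n}+\eta(1+ev)$.
\end{proposition}

\section{Individual student classes and unknown indexes}\label{sec:ext}

Sec.~\ref{sec:theory} compares worst cases over classes of a given size. For a corpus without near-duplicates, the comparison also holds for each class separately, up to a logarithm. Both results in this section use the linear gain and are proved in Appendix~\ref{app:ext}.

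\begin{corollary}\label{cor:class}
Suppose that $\|G(d)-G(d')\|\ge\gamma$ for all $d\ne d'$, and let $\eps\le\min\{\gamma/8,1/200\}$. Let $\Pi$ be any class of at least two top-1 retrievers, possibly infinite. If an embedding learner achieves excess gap $\eps$ for $(G,\Pi)$ from $n$ queries under every $P$, then a score learner does so from
$O\big(\gamma^{-4}(1+k\eps)\log(N/\eps)\cdot n\big)$ queries, with at most one score per query on average.
\end{corollary}

Access to the document embeddings can also be dropped, at an additive cost that is independent of $M$ and of lower order as $\eps\to0$.

\begin{corollary}\label{cor:noindex}
A learner that knows $k$ and $\Pi$ but not $G$, and may submit lists of any length, can achieve excess gap $\eps$ with an expected total of
$O\big((1+k\eps)\,\eps^{-2}\log M+Nk^2(k+1/\eps)\big)$ scores.
\end{corollary}

\section{Related work}

\noindent\textbf{Distillation for IR.} Our setting follows the asymmetric configuration of \citet{kim}. Their bound concerns a pointwise loss under the training distribution of query-document pairs, and they give no lower bound. Mining documents from the current model is standard practice \citep{xiong}, and recent experiments find that the composition of the lists affects what scores teach \citep{jang,dubovikov}. Reconstruction from the scores of anchor documents appears in \citet{yadav}. \citet{wikum} prove statistical-query lower bounds for learning a query encoder on a frozen index. Their barrier is computational, whereas we count queries and scores.

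\smallskip\noindent\textbf{The price of bandit feedback.} A score learner with $\rho=1$ faces an agnostic contextual bandit problem whose rewards are linear in the action. The standard combination of exponential weights and optimal design \citep{dani,bubeck} gives $O(k\eps^{-2}\log M)$ queries, which is the best earlier bound we know for a general index. For $G(d)=e_d$, \citet{erez24} removed the factor $k$ from the leading term in single-label classification. \citet{erez26} obtained $\tilde O((\eps^{-2}+k/\eps)\log M)$ with high probability for rewards of bounded Euclidean norm, together with a lower bound that matches up to logarithms. The idea of concentrating exploration on what the competing policies choose is present in these works. Their estimators use the fact that the squared scores of all documents sum to $O(1)$, which is false for a general index. Tight lower bounds for ordinary bandits with expert advice are due to \citet{chase}, and correlated Gaussian noise was used in lower bounds by \citet{cohen}.

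\smallskip\noindent\textbf{Several observations per round.} \citet{avner} separate the observed arm from the played arm, and \citet{seldin} allow several paid observations. Both treat unstructured arms. \citet{cbss} use a random number of noisy copies of an example to obtain unbiased gradients. \citet{duchi} study convex optimization with several function values per round. We are not aware of an earlier trade-off between the average and the maximum number of observations of the kind in Thm.~\ref{thm:cap}.

\smallskip\noindent\textbf{Randomized approximation.} The recursion in Eq.~\eqref{eq:level}, its one-step analysis, and the use of an approximation as a control variate can be found in \citet{krieg}. Randomized truncation is likewise known \citep{mcleish,rhee}. The new point in Thm.~\ref{thm:est} is that a bounded trace alone gives constant cost and constant variance, with no assumption on the rate of spectral decay.

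\section{Conclusion}

We determined how many teacher scores replace a teacher embedding in the distillation of a retriever. At high accuracy the number is of order $k$ for static lists, $\sqrt k$ for adaptive lists of fixed length, and constant for adaptive lists of random length. The analysis suggests spending a score budget on many short lists and a few long ones.

\smallskip\noindent\textbf{Limitations.} Our results concern sample complexity. The algorithm keeps a weight for every student, its constants are large, and we report no experiments. We assume exact inner-product scores and no relevance labels. The lower bounds assume that each list is submitted in one batch. Outside the stated range, the bounds of Thm.~\ref{thm:cap} may differ by a factor $O(\log^2k)$. The constant exchange rate is a minimax statement. For a particular class embeddings may be worth more, as gradients are in \citet{duchi}, and Cor.~\ref{cor:class} limits this effect only for separated indexes.

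\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

We first derive the three theorems from the results of Sec.~\ref{sec:method} and from Lemmas~\ref{lem:hidden} and~\ref{lem:gauss}. The two lemmas are stated and proved afterwards.

\begin{proof}[Proof of the upper bounds]
If $G$ spans only $k'<k$ dimensions, work in that span and replace $(L,\rho,k)$ by $(\min\{L,k'\},\min\{\rho,k'\},k')$. This does not increase the order of any bound, and the case $k'=0$ is trivial. So assume that $G$ spans $\R^k$. By Prop.~\ref{prop:hedge}, if $\eta(1+ev)\le\eps/2$, then $n=\lceil2\log M/(\eta\eps)\rceil$ queries suffice. Below, $c$ is sufficiently small.

\emph{Thm.~\ref{thm:main}.} An embedding learner has $v=0$ and takes $\eta=\eps/2$. For a score learner, Thm.~\ref{thm:est}(a) and the inequality $e^x\le1+x+x^2e^{|x|}$ give $v=C\Lambda^2e^{C\eta k/L}/L$. For $\Lambda=1$, put $x=k\eps$ and $\eta=c\min\{\eps,(L/k)\log(e+x)\}$. Then $e^{C\eta k/L}\le\sqrt{e+x}$, so
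\[
\eta v\le cC\eps\cdot\sqrt{e+x}\,\min\{1,\log(e+x)/x\}.
\]
The factor that depends on $x$ is bounded on $(0,\infty)$, so this $\eta$ is admissible. For general $\Lambda$, take $\eta=c\min\{\eps,\eps L/\Lambda^2,L/k\}$.

\emph{Thm.~\ref{thm:cap}.} Thm.~\ref{thm:est}(b) gives $v=Ck/(L\rho)$. Take $\eta=c\min\{\eps,\eps L\rho/k,L/k\}$.

\emph{Thm.~\ref{thm:static}.} Request a basis in the first $\lfloor nL/k\rfloor$ rounds, and run the embedding learner on those rounds.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We use the notation of Lemma~\ref{lem:hidden}. In the first three constructions, $\Doc=[k]$ and $G(d)=e_d$.

\emph{Embeddings.} Let $A=\{1,2\}$ and $\theta=12\eps$. Under $\nu_a$, let $F=(s_1e_1+s_2e_2)/\sqrt2$, where the signs $s_1,s_2$ are independent, $s_a$ has mean $\theta$, and the other sign is fair. Then $\beta=0$ and $\Delta=\theta/\sqrt2\ge8\eps$. Let the observation be $F$, and let the reference law have fair signs. Each divergence is at most $\theta^2$, so $I\le2\theta^2$. Eq.~\eqref{eq:hidden} gives $n_{\rm emb}\gtrsim\eps^{-2}\log M$. This bound also applies to every score learner.

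\emph{Static lists.} Form the pairs $A_i=\{2i-1,2i\}$ for $i\le k_0=\lfloor k/2\rfloor$, and let $M'=\lfloor M/k_0\rfloor$. Then $M'\ge\max\{2k^7,\sqrt M\}$. Queries are uniform in $\{1,2\}^{M'}$, and on query $x$ the student $(i,h)$ retrieves the $x_h$-th member of $A_i$. For each $i$, place the preceding construction on $A_i$. The lists of a static learner have the same law in all of these instances. Hence some $A_i$ meets at most $nL/k_0\le3nL/k$ lists in expectation. A list that misses $A_i$ returns only zeros, so we may take $I(S)\le2\theta^2\one[S\cap A_i\ne\emptyset]$. Since $M'^{-1/4}\le1/k$, Eq.~\eqref{eq:hidden} gives $\log M'\lesssim\theta^2nL/k$, as required.

\emph{The term $k/(L\eps\log(e+k\eps))$.} Let $\Delta=8\eps$. We may assume $k\Delta\ge1$, since otherwise this term is at most $\eps^{-2}$. Let $A=[k]$, let $\nu_0$ be uniform on $e_1,\dots,e_k$, and let $\nu_a=(1-\Delta)\nu_0+\Delta\delta_{e_a}$. The observation is the vector of scores on $S$, and the reference is its law under $\nu_0$. For $a\in S$, the divergence is at most
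\[
\KL(\nu_a\|\nu_0)\le(\Delta+1/k)\log(1+k\Delta)\le2\Delta\log(1+k\Delta).
\]
For each of the $k-|S|$ documents $a\notin S$, it is at most the $\chi^2$-divergence, which equals $\Delta^2|S|/(k-|S|)$. Thus $I(S)\le4\Delta\log(1+k\Delta)\,|S|$, and Eq.~\eqref{eq:linear} gives the claim.

\emph{The term $k/(L(\rho+\log^2k)\eps^2)$.} Apply Eq.~\eqref{eq:linear} to the instance of Lemma~\ref{lem:gauss} with $\theta=192\eps$.
\end{proof}

\subsection{Finding a hidden student}

Let $A\subseteq\Doc$ have $K\ge2$ elements. Let $\nu_a$, $a\in A$, be distributions on $\Ball$ such that, for some $\beta$ and some $\Delta>0$,
\begin{equation}\label{eq:means}
\E_{F\sim\nu_a}\ip{F}{G(d)}=\beta+\Delta\one[d=a]\qquad\text{for all }d\in\Doc.
\end{equation}
Queries are strings $x\in A^M$. The class $\Pi$ contains, possibly among others, the students $\pi_h$, $h\in[M]$, where $\pi_h$ retrieves $x_h$. Under $P_h$, the query $x$ is uniform and $F\sim\nu_{x_h}$.

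We may give the learner more information than it requests. For each admissible list $S$, let $P_{a,S}$ be the law of an \emph{observation} from which the learner's feedback under $\nu_a$ can be computed by a map that does not depend on $a$. Let $Q_S$ be any \emph{reference} law on the same space, and suppose that
\[
I(S):=\sum\nolimits_{a\in A}\KL(P_{a,S}\|Q_S)\le I_{\max}<\infty.
\]

\begin{lemma}\label{lem:hidden}
Let $M\ge256$. If a learner has excess gap at most $\Delta/8$ under every $P_h$, then
\begin{equation}\label{eq:hidden}
\frac{\log M}{16}\le\frac1{KM}\sum_h\E_h\sum_{t\le n}I(S_t)+\frac{nI_{\max}}{M^{1/4}}.
\end{equation}
In particular, if $K=k$, $M\ge k^8$ and $I(S)\le I_0|S|$, then an $(L,\rho)$-learner needs
\begin{equation}\label{eq:linear}
n\ge\frac{k\log M}{32\,I_0L}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed weights $W(h)\ge0$ and uniform $x$, let $W^a=\sum_hW(h)\one[x_h=a]$ and $\bar W=\sum_hW(h)$. We will twice use the bound
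\begin{equation}\label{eq:load}
\E\max_a|W^a-\bar W/K|\le\Big(\sum\nolimits_a\operatorname{Var}W^a\Big)^{1/2}\le\Big(\sum\nolimits_hW(h)^2\Big)^{1/2}.
\end{equation}

\emph{A good output nearly identifies $h$.} Let $\alpha_h(\pi)=\E_x\pi(x_h\mid x)$. Under $P_h$ we have $U(\pi)=\beta+\Delta\alpha_h(\pi)$, so $\E_h[1-\alpha_h(\hat\pi)]\le1/8$. By Markov's inequality, $\PP_h(\alpha_h(\hat\pi)\ge3/4)\ge1/2$. Now suppose that a fixed $\pi$ has $\alpha_h(\pi)\ge3/4$ for $m$ values of $h$. Applying Eq.~\eqref{eq:load} to the indicator of these values gives $3m/4\le\E\max_aW^a\le m/2+\sqrt m$. Hence $m\le16$.

\emph{The stopped experiments have large divergence.} Let $\PP_0$ be the experiment in which queries are uniform and observations are drawn from $Q_{S_t}$. Include the learner's random seed in the history at time $0$. Let $Z_t(h)$ be the likelihood ratio of $\PP_h$ to $\PP_0$ after $t$ rounds. Let $\tau_h$ be the first $t$ with $Z_t(h)>\sqrt M$, or $n$ if there is none. Let $D_h$ be the divergence of $\PP_h$ from $\PP_0$ on the history up to $\tau_h$. This history determines the event
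\[
\mathcal E_h=\{Z_{\tau_h}(h)>\sqrt M\}\cup\{\alpha_h(\hat\pi)\ge3/4\}.
\]
We have $\PP_h(\mathcal E_h)\ge1/2$. By the maximal inequality for nonnegative martingales and the previous step, the average of $\PP_0(\mathcal E_h)$ over $h$ is at most $M^{-1/2}+16/M\le2M^{-1/2}$. Data processing and joint convexity of the divergence give
\[
\frac1M\sum_hD_h\ge\frac12\log\frac{\sqrt M}2-\log2\ge\frac{\log M}{16}.
\]

\emph{Each round contributes little.} Put $W_t(h)=Z_{t-1}(h)\one[\tau_h\ge t]/M$. These weights are determined before query $t$ is drawn. They satisfy $W_t(h)\le M^{-1/2}$ and $\E_0\bar W_t\le1$. Define $W_t^a$ using query $t$. By Eq.~\eqref{eq:load} and Jensen's inequality, $\E_0\max_a|W_t^a-\bar W_t/K|\le M^{-1/4}$. The chain rule now yields
\[
\frac1M\sum_hD_h=\sum_t\E_0\sum_aW_t^a\,\KL(P_{a,S_t}\|Q_{S_t})
\le\frac1K\sum_t\E_0[\bar W_tI(S_t)]+\frac{nI_{\max}}{M^{1/4}}.
\]
Finally, $\E_0[Z_{t-1}(h)I(S_t)]=\E_hI(S_t)$, because query $t$ has the same law in both experiments. This proves Eq.~\eqref{eq:hidden}. In the special case, its right side is at most $I_0nL/k+nI_0k/k^2\le2I_0nL/k$.
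\end{proof}

\subsection{An index on which short lists are uninformative}

For a matrix $X$, let $X_S$ denote its rows indexed by $S$. For a covariance matrix $\Gamma$, let $\Gamma_{SS}$ denote the principal submatrix on $S$.

\begin{lemma}\label{lem:gauss}
Let $k\ge2$, $1\le\rho\le k$ and $0<\theta\le1$. There are an index on $\Doc=A=[k]$, distributions satisfying Eq.~\eqref{eq:means} with $\Delta\ge\theta/24$, and observation and reference laws, such that $I(S)\le C\theta^2(\rho+\log^2k)|S|$ whenever $|S|\le\rho$.
\end{lemma}

\begin{proof}
\emph{Index.} Let $\ell=\lceil\log k\rceil$, $m_1=100(\rho+\ell)$ and $m_2=\ell m_1$. Take $X^{(i)}\in\R^{k\times m_i}$ from Lemma~\ref{lem:matrix} below, and put
\[
\Phi=\big[X^{(1)}/\sqrt{m_1},\ X^{(2)}/\sqrt{m_2}\big],\qquad
\Omega=\operatorname{diag}(\mathrm{Id}_{m_1}/m_1,\ \mathrm{Id}_{m_2}/m_2),\qquad
\Gamma=\Phi\Omega\Phi^\top.
\]
Let $G(d)=(\Phi_d,e_d)/3$, which has norm at most one. These $k$ vectors span a $k$-dimensional space. Projecting teacher embeddings onto it preserves scores and does not increase norms, so we may describe them in the larger space.

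Fix $S$ with $1\le s=|S|\le\rho$. Then $\Gamma_{SS}=\sum_{i=1,2}X^{(i)}_SX_S^{(i)\top}/m_i^2$. By Lemma~\ref{lem:matrix} for $X^{(1)}$, all but $96s\log k/m_1$ of its eigenvalues are at least $1/(16m_1)$. Since $96s\log k/m_2<1$, the same lemma for $X^{(2)}$ shows that all of them are at least $1/(16m_2)$. Therefore
\begin{equation}\label{eq:trace}
\tr\Gamma_{SS}^{-1}\le16m_1s+1536\,\ell^2s\le C(\rho+\log^2k)\,s.
\end{equation}

\emph{Teacher.} Draw $z\sim\mathcal N(0,\Omega)$, so that $\E\|z\|^2=2$. Let $\alpha(z)$ be a $2$-Lipschitz function of $\|z\|$ that increases from zero to a right angle as $\|z\|$ goes from $2$ to $3$, and is constant elsewhere. Given $z$, draw a bit $b$ with mean $\cos^2\alpha(z)$. Under $\nu_a$, set $F=b\,(z,\theta e_a)/4$. Then $\|F\|\le1$, and the vector of scores is $b\,(\Phi z+\theta e_a)/12$. By symmetry $\E[bz]=0$, and by Markov's inequality $\E b\ge1/2$. So Eq.~\eqref{eq:means} holds with $\beta=0$ and $\Delta\ge\theta/24$.

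\emph{Observation and reference.} Let $\mathsf e_a\in\R^S$ be the restriction of $e_a$ to $S$, which is zero for $a\notin S$. The observation is $(o,b)$, where $o=\Phi_Sz+\theta\mathsf e_a$. Define
\[
r(o)=\E[\cos^2\alpha(z)\mid\Phi_Sz=o],\qquad r_a(o)=r(o-\theta\mathsf e_a),\qquad \bar r=\frac1k\sum\nolimits_ar_a.
\]
Under $P_{a,S}$, we have $o\sim\mathcal N(\theta\mathsf e_a,\Gamma_{SS})$, and $b$ has conditional mean $r_a(o)$. Under $Q_S$, let $o\sim\mathcal N(0,\Gamma_{SS})$, and let $b$ have conditional mean $\bar r(o)$. Write $t_a=\theta^2\mathsf e_a^\top\Gamma_{SS}^{-1}\mathsf e_a$, and identify a number in $[0,1]$ with its Bernoulli law. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(P_{a,S}\|Q_S)\le t_a/2+\sup\nolimits_o\KL\big(r_a(o)\,\|\,\bar r(o)\big).
\end{equation}

\emph{The bit reveals little.} Let $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is jointly convex. The conditional laws of $z$ given $\Phi_Sz=o$ and given $\Phi_Sz=o-\theta\mathsf e_a$ differ by the translation $v=\theta\Omega\Phi_S^\top\Gamma_{SS}^{-1}\mathsf e_a$. Since $\Omega^2\preceq\Omega/m_1$, we have $\|v\|^2\le t_a/m_1$. Also $\mathsf H^2(\cos^2\alpha,\cos^2\alpha')\le(\alpha-\alpha')^2$. By convexity, for every $o$,
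\[
\mathsf H^2(r_a(o),r(o))\le4t_a/m_1.
\]
Convexity and the triangle inequality then give $\mathsf H^2(r_a(o),\bar r(o))\le\frac8{m_1}\big(t_a+\frac1k\sum_{a'}t_{a'}\big)$.

If $dP/dQ\le V$, then $\KL(P\|Q)\le(2+\log V)\mathsf H^2(P,Q)$ \citep{yb}. This applies here with $V=k$. Summing Eq.~\eqref{eq:chain} over $a$ gives
\[
I(S)\le\Big(\frac12+\frac{16(2+\log k)}{m_1}\Big)\sum_at_a\le\theta^2\tr\Gamma_{SS}^{-1}.
\]
Eq.~\eqref{eq:trace} completes the proof.
\end{proof}

\begin{lemma}\label{lem:matrix}
If $k\ge2$ and $m\ge100(\rho+\lceil\log k\rceil)$, there is $X\in\R^{k\times m}$ with rows of norm at most $2\sqrt m$ such that, for every $S$ with $1\le|S|\le\rho$, at most $96|S|\log k/m$ of the $|S|$ singular values of $X_S$ are below $\sqrt m/4$.
\end{lemma}

\begin{proof}
Take independent standard Gaussian entries. The row condition fails with probability at most $ke^{-m/2}\le1/3$. For $|S|=s$, define
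\[
f(X_S)=\Big(\sum\nolimits_{i\le s}\big(\sqrt m/2-\varsigma_i(X_S)\big)_+^2\Big)^{1/2},
\]
where $\varsigma_i$ are the singular values. By Mirsky's inequality, $f$ is $1$-Lipschitz in the Frobenius norm. The bound $\PP(\varsigma_{\min}\le\sqrt m-\sqrt s-t)\le e^{-t^2/2}$ \citep{ds} shows that $\PP(f=0)\ge1/2$. Gaussian concentration about the median then gives $\PP(f^2>6s\log k)\le k^{-3s}$. A union bound over $S$ has total probability at most $\sum_{s\ge1}k^{-2s}\le1/3$. Each singular value below $\sqrt m/4$ contributes at least $m/16$ to $f^2$, which proves the claim.
\end{proof}

\subsection{The hard instances are dual encoders}\label{app:det}

In every construction, each document $a$ is the unique top result for some query vector. This vector is $e_a$ for the orthonormal index, and the projection of $(0,e_a)$ in Lemma~\ref{lem:gauss}. Thus all the students are DE models that inherit $G$.

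To make the teacher deterministic, append to each query a uniform tag in $[T]$ that the students ignore. Draw the embedding of each tagged query once, independently, from its conditional law. Unless two of the $n$ training tags and one test tag coincide, which has probability at most $(n+1)^2/T$, the resulting experiment is the original one. Moreover, the expected quality of the best student is at least the best expected quality. A learner for deterministic teachers therefore yields a learner for the original instance, by generating the tags itself and averaging its output over them. For large $T$, its excess gap and average list length are at most $2\eps$ and $\min\{2L,\rho\}$, and it is static if the first learner is. Only the constants change, including the constant bounding $\eps$.

\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Thm.~\ref{thm:est}]
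We use Lemmas~\ref{lem:weights} and~\ref{lem:top} below.

\emph{Length.} Levels $0,\dots,j$ with $j\le J$ use at most $8\cdot2^j-4$ documents. In variant (a), reaching the last level requires only $k=\rho$ documents in total. In variant (b), the last level uses $2m-1\le\min\{\rho,\rho/2+1\}$ documents, and the lower levels, if there are any, use at most $\rho/2-4$. So $|S|\le\rho$. Since $\rho<16\cdot2^{J+1}$, a list whose highest level is $j$ has length at most $16\cdot2^j$. Lemma~\ref{lem:weights} gives $\E|S|\le16\sum_j2^jw_j\le L$.

\emph{Decomposition.} Put $B_{-1}=w_{-1}=1$. Summation by parts in Eq.~\eqref{eq:est} gives
\begin{equation}\label{eq:decomp}
\xi=\zeta+B_{J+1}(g_{J+1}-g),\qquad\zeta=\sum_{j=0}^{J+1}(B_j-B_{j-1})(g-g_{j-1}).
\end{equation}
The $B_j$ are independent of the $g_j$. They satisfy $\E B_j=1$ and $\E B_iB_j=1/w_i$ for $i\le j$. Their increments are therefore centered and uncorrelated, with variances $1/w_j-1/w_{j-1}\le512/(L\omega_j)$. Here the left side is zero if $w_j=1$. Since $\E g_{J+1}=g$, it follows that $\E\xi=0$. Clipping does not increase the error, so $|g-g_j|\le\Lambda|y-y_j|$ for $j\le J$. By Eq.~\eqref{eq:design} and Lemma~\ref{lem:weights},
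\begin{equation}\label{eq:zeta}
\E\|\zeta\|_\lambda^2\le\frac{1024\Lambda^2}{L}\sum_j\frac{\E\|y-y_{j-1}\|_p^2}{\omega_j}\le\frac{8192\Lambda^2}L .
\end{equation}
The sequence $B_j$ is nondecreasing and at most $1/w_{J+1}\le512\rho/L$ until it possibly drops to zero. Hence $|\zeta|\le4/w_{J+1}\le2048\rho/L$. In variant (a) we have $\xi=\zeta$, which proves part (a).

\emph{Part (b).} Let $\eta\le L/(6144k)$ and $Y=g_{J+1}-g$. Then $|\eta\zeta|\le1$ and $\eta B_{J+1}\le m/(3k)$. Since $Y$ is independent of $(\zeta,B_{J+1})$, Lemma~\ref{lem:top} gives, at each document,
\[
\E e^{\eta\xi}\le\E\big[e^{\eta\zeta}\big(1+2\eta^2B_{J+1}^2\E Y^2\big)\big]
\le1+\eta^2\E\zeta^2+\frac{2e\eta^2}{w_{J+1}}\E Y^2.
\]
Average over $\lambda$. By Eq.~\eqref{eq:zeta} and the bound $\E\|Y\|_\lambda^2\le4k/m^2$, the result is at most $1+C\eta^2\big(\frac1L+\frac\rho L\cdot\frac k{\rho^2}\big)$. As $\rho\le k$, this proves part (b).
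\end{proof}

\begin{lemma}\label{lem:weights}
We have $\sum_{j=0}^{J+1}2^j\omega_j\le32$. For every $F\in\Ball$, we have $\sum_{j=0}^{J+1}\E\|y-y_{j-1}\|_p^2/\omega_j\le8$.
\end{lemma}

\begin{proof}
If $l\ge1$ and $I_l$ is nonempty, then $I_{l-1}$ indexes at least $2^{l-2}$ eigenvalues, each at least $a_l$. Thus $\sum_l2^la_l\le5\tr\Sigma\le5$. Also $\sum_{t\in\mathbb Z}2^t\kappa(t)=6$ and $2^{J+2}/\rho\le2$. The first sum is therefore at most $2+5\cdot6$.

Let $\mathrm{Pr}_j$ be the orthogonal projection in $L^2(p)$ onto the span of $\psi_1,\dots,\psi_{2^j}$. Given the earlier levels, $y_j-y_{j-1}$ is the average of $4\cdot2^j$ independent copies of
\[
2^j\,\frac{\Psi_j(\cdot,d)}{\Psi_j(d,d)}\big(y(d)-y_{j-1}(d)\big).
\]
Each copy has mean $\mathrm{Pr}_j(y-y_{j-1})=\mathrm{Pr}_jy-y_{j-1}$. Since $\|\Psi_j(\cdot,d)\|_p^2=\Psi_j(d,d)$, its mean squared norm is at most $2^j\|y-y_{j-1}\|_p^2$. Write $E_j=\E\|y-y_j\|_p^2$ and $b_l=\sum_{i\in I_l}\ip F{v_i}^2$, so that $\sum_lb_l\le1$. We obtain
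\[
E_j\le\|y-\mathrm{Pr}_jy\|_p^2+\frac{E_{j-1}}4\le\sum_{l>j}a_lb_l+\frac{E_{j-1}}4,\qquad E_{-1}\le\sum_{l\ge0}a_lb_l.
\]
Unrolling the recursion gives
\[
E_{j-1}\le\sum_{i=0}^j4^{-(j-i)}\sum_{l\ge i}a_lb_l\le\frac43\sum_la_lb_l\,4^{-(j-l)_+}.
\]
For every $l$ we have $\omega_j\ge a_l\kappa(j-l)$. Therefore
\[
\sum_j\frac{E_{j-1}}{\omega_j}\le\frac43\sum_lb_l\sum_{t\in\mathbb Z}\frac{4^{-t_+}}{\kappa(t)}
\le\frac43\Big(\sum_{t\ge0}(3/4)^t+\sum_{t\ge1}(2/3)^t\Big)=8.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:top}
For the sampled last level, $Y=g_{J+1}-y$ satisfies $\E Y=0$ and $\E\|Y\|_p^2\le2k/m^2$. Moreover, $\E e^{\theta Y(d)}\le1+2\theta^2\E Y(d)^2$ for every $d$ and every $0\le\theta\le m/(3k)$.
\end{lemma}

\begin{proof}
Let $R_s=F-H_s$. Since $\|G(d_s)\|\le1$, we have $\|R_s\|^2\le\|R_{s-1}\|^2-\ip{R_{s-1}}{G(d_s)}^2$. Take expectations and sum over $s\le m$, adding one more step for the analysis only. This shows that $R=F-H$ satisfies $\|R\|\le1$ and $\E R^\top\Sigma R\le1/m$.

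Condition on $H$. Then $Y(d)$ is the centered average of $m$ independent copies of
\[
X(d)=G(d)^\top\Sigma^{-1}G(d')\ip R{G(d')},\qquad d'\sim p,
\]
whose mean is $\ip R{G(d)}$. By Eq.~\eqref{eq:design}, $\|X\|_p^2=G(d')^\top\Sigma^{-1}G(d')\ip R{G(d')}^2\le2k\ip R{G(d')}^2$. This proves the first two claims.

Eq.~\eqref{eq:design} also gives $|X(d)|\le2k$ and $\E[X(d)^2\mid H]\le2k$. Each summand of $\theta Y(d)$ thus has absolute value at most one. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E[e^{\theta Y(d)}\mid H]\le\exp\big(\theta^2\E[Y(d)^2\mid H]\big)$. The exponent is at most $2\theta^2k/m\le1$. Apply $e^x\le1+2x$ on $[0,1]$ and average over $H$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:hedge}]
Let $X_t(\pi)=\sum_d\pi(d\mid q_t)\hat g_t(d)$. For any $\pi^*\in\Pi$, telescoping the normalizing constants gives
\[
\eta\sum_tX_t(\pi^*)-\log M\le\sum_t\log\sum_\pi\mu_t(\pi)e^{\eta X_t(\pi)}\le\sum_t\sum_d\lambda_t(d)\big(e^{\eta\hat g_t(d)}-1\big).
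\]
The second step uses Jensen's inequality and $\log x\le x-1$. Write $\hat g_t=g^{(t)}+\xi_t$, where $g^{(t)}$ is the true gain in round $t$, and let $\E'$ denote expectation given the past and $(q_t,F_t)$. Since $|\eta g^{(t)}|\le1$ and $\E'e^{\eta\xi_t}\ge1$,
\[
\E'e^{\eta\hat g_t}-1\le\eta g^{(t)}+\eta^2+e\,(\E'e^{\eta\xi_t}-1).
\]
The example in round $t$ is independent of $\mu_t$. Taking expectations therefore yields
$\eta nU(\pi^*)-\log M\le\eta n\,\E U(\hat\pi)+n\eta^2(1+ev)$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Cor.~\ref{cor:class}]
Suppose that there are queries $q_1,\dots,q_D$ and documents $a_i\ne b_i$ such that $\Pi$ realizes all $2^D$ choices between $a_i$ and $b_i$ on $q_i$. The largest such $D$ is the Natarajan dimension of $\Pi$, and it is at least one.

Let $u_i$ be the unit vector along $G(a_i)-G(b_i)$, and let $\theta=4\eps/\gamma\le1/2$. For $s\in\{\pm1\}^D$, draw $q=q_i$ with $i$ uniform, and draw $F=\pm u_i$ with mean $\theta s_iu_i$. Averaged over uniform $s$, the best student has quality at least $\theta\gamma/2=2\eps$. Flipping one $s_i$ changes the law of $n$ examples by divergence at most $4\theta^2n/D$. By Pinsker's inequality, the average quality of any learner is at most $\theta^2\sqrt{2n/D}$. Hence $n\ge\gamma^4D/(512\eps^2)$. In particular the Natarajan dimension is finite, and we now let $D$ equal it.

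The remaining step is a standard reduction to a finite class, also used by \citet{erez24}. On $m\ge D$ queries, $\Pi$ has at most $T(m)=(emN^2/D)^D$ distinct restrictions \citep{hl}. For $m\ge8/\eps$, the probability that two students agree on $m$ random queries while disagreeing on a set of mass greater than $\eps$ is at most $2T(2m)^22^{-\eps m/2}$ \citep{blumer}. This is at most $\eps$ for $m=\lceil CD\log(N/\eps)/\eps\rceil$. Draw that many queries with empty lists, and keep one student for each restriction. In expectation this lowers the best quality by at most $4\eps$, and it leaves a class with $\log M\lesssim D\log(N/\eps)$. Apply Thm.~\ref{thm:main} with $L=1$, and run the whole procedure with $\eps/5$ in place of $\eps$. It uses $O\big((1+k\eps)D\log(N/\eps)/\eps^2\big)$ queries, which proves the claim.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:noindex}]
\emph{A substitute index.} Let $\delta=\min\{\eps,1/k\}$. Score the entire corpus on $m=\lceil2k^2/\delta\rceil$ queries. The resulting vectors $y^1,\dots,y^m\in\R^N$ span a space $V$ of dimension at most $k$. Among positive semidefinite matrices $\Gamma$ with range in $V$ that satisfy
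\[
\Gamma_{dd}\le1\ \text{ for all }d,\qquad\Gamma\succeq y^iy^{i\top}\ \text{ for all }i,
\]
choose the unique one of least Frobenius norm. The problem is feasible: the teacher's possible score vectors in $V$ form a centered ellipsoid inside $[-1,1]^N$, and its shape matrix satisfies the constraints. Let $G'(d)\in V$ be row $d$ of $\Gamma^{1/2}$, so that $\|G'(d)\|\le1$. Call a score vector $y$ \emph{covered} if $yy^\top\preceq\Gamma$. Equivalently, $y=\ip{F'}{G'(\cdot)}$ for some $F'$ of norm at most one.

Let $\hat\delta$ be the probability, given $\Gamma$, that a fresh score vector is not covered. Consider the same program on $m+1$ vectors. At most $k$ of them change the span when deleted. The program has at most $k(k+1)/2$ variables. Apply Helly's theorem to the sets $\{\Gamma\succeq y^iy^{i\top}\}$ and to the convex set of positive semidefinite matrices with diagonal at most one and norm strictly below the optimum. It shows that at most $k(k+1)/2$ further vectors change the solution when deleted. Every other vector is covered by the solution computed without it. By exchangeability, $\E\hat\delta\le2k^2/(m+1)\le\delta$.

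\emph{Training.} If $V=\{0\}$, every student is within $2\hat\delta$ of the best. Otherwise, run the algorithm of Sec.~\ref{sec:train} with the index $G'$, $L=1$ and the exact last level, with two changes. First, request the scores for the lower levels even when the last level is reached, which at most doubles the cost. Second, clip the output of the last level to $[-1,1]$, and call it $\tilde g$. This is a deterministic function of $y$, and it equals $y$ when $y$ is covered.

Eq.~\eqref{eq:decomp}, with $\tilde g$ in place of $g$, shows that for every $y$ the estimate is unbiased for $\tilde g$. Its error is at most $4/w_{J+1}\lesssim k$, and its variance is at most $4/w_{J+1}\lesssim k$. For covered $y$, its $\lambda$-average variance is $O(1)$. Given $\Gamma$, Prop.~\ref{prop:hedge} therefore applies to the gains $\tilde g$ with $\eta=c\delta$ and $v\lesssim1+k\hat\delta$. Replacing $\tilde g$ by $y$ changes the quality of any student by at most $2\hat\delta$. With $n=\lceil\log M/(\eta\eps)\rceil$ rounds, the excess gap is at most $\eps+C\eta(1+k\delta)+4\delta\lesssim\eps$. The expected number of scores is at most $Nm+2n$. Rescaling $\eps$ by a constant completes the proof.
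\end{proof}

\end{document}
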